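# A sharp sample size threshold for the information bound of density derivative functionals of normal mixtures with bounded means

Claude

*Autonomous unpublished manuscript*

**Abstract** The vector of integrated density partial derivative functionals of a fixed order is estimated from $n$ observations in dimension $d\to\infty$. The density is a mixture of normal laws with identity covariance and means in a known ball of fixed radius $R$. The ratio of the minimax risk to the nonparametric information bound is shown to pass from 0 to 1 at $n=(4/3)^{d/2}\{8d/(3eR^2)\}^{d/3}$, following a normal distribution function in $\log n$. For each single functional and all large $d$, the minimax risk is found within constant factors at every sample size. One explicit U-statistic attains both results. With unrestricted means, the ratio tends to 0 for $n\le 1.61^d$ and to 1 for $n\ge 3^d$. The frequency-domain estimate of Wu et al. (2014), with any nonrandom cutoff, needs roughly the cube of the bounded-means threshold to approach the optimal risk.

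**Keywords** Chebyshev interpolation · Curse of dimensionality · Minimax risk · Nonparametric information bound · Normal mixture · U-statistic

## 1 Introduction

Let $x_1,\dots,x_n$ be a random sample from a density $f$ on $\mathbb R^d$. For a multi-index $\mathbf r$ of even order $|\mathbf r|=2m$, put $f_{\mathbf r}=D^{\mathbf r}f$ and

$$\psi_{\mathbf r}=\int f_{\mathbf r}f,\qquad \boldsymbol\psi_{2m}=\int (D^{\otimes 2m}f)f=(\psi_{\mathbf r_i})_{1\le i\le d^{2m}}. \tag{1}$$

These functionals are the unknowns in plug-in bandwidth selection, and $\psi_{\mathbf 0}$ determines the quadratic Rényi entropy.

For fixed $d$ and smooth $f$, Wu et al. (2014) estimated $\psi_{\mathbf r}$ with asymptotic variance $4\operatorname{Var}\{f_{\mathbf r}(x_1)\}/n$ and proved that this is the information bound. For the vector under squared Euclidean loss, they conjectured that the best constant is

$$I(f)=4\sum_{i=1}^{d^{2m}}\operatorname{Var}\{f_{\mathbf r_i}(x_1)\}. \tag{2}$$

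Normal mixtures are their first example of a smooth density and supply all of their test cases. We ask how large $n$ must be, in terms of $d$, before the risk $I(f)/n$ can no longer be improved over such mixtures. Let $\gamma$ be the standard normal density, and let

$$\mathcal N_d(R)=\{\mu*\gamma:\ \mu\text{ is a probability measure on }\{\|y\|\le R\}\},\qquad 0<R\le\infty. \tag{3}$$

The number of components is unrestricted.

In fixed dimension the estimation of (1) is well understood. See Bickel and Ritov (1988), Laurent (1996), Giné and Nickl (2008) and, for supersmooth densities, Butucea (2007). Ritov and Bickel (1990) showed that information bounds may be unattainable over very large classes, and Robins and Ritov (1997) argued that fixed-dimensional asymptotics can be too optimistic when $d$ is large. The failure studied here is in the opposite direction: the bound is too pessimistic, uniformly over the class.

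For normal mixtures, Kim and Guntuboyina (2022) gave minimax bounds for estimating $f$ itself with $d$ fixed. Goldfeld et al. (2020) estimated the Shannon entropy of $\mu*\gamma$ at the rate $e^{O(d)}n^{-1/2}$, given a sample from a sub-Gaussian $\mu$. They also showed that exponentially many observations are needed. Closest in spirit is Polyanskiy et al. (2017), who treated a linear functional of a mixture on $\{0,1\}^d$. For their noisy model they found the logarithm of the sample complexity within constant factors. To our knowledge, the joint dependence of the minimax risk for (1) on $n$ and $d$ has not been determined over (3), nor has the sample size at which (2) takes effect.

The paper has four aims. First, for fixed finite $R$ and all large $d$, we find the minimax risk for each $\psi_{\mathbf r}$ within constant factors, for every $n\ge2$ (Theorem 1). Secondly, for fixed finite $R$ and $d\to\infty$, we show that the minimax risk for $\boldsymbol\psi_{2m}$ equals

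$$\frac{I(\gamma)}n\left\{\Phi\left(\frac{3\log (n/n^*)}{\sqrt{8d}\,\log d}\right)+o(1)\right\},\qquad n^*=\left(\frac43\right)^{d/2}\left(\frac{8d}{3eR^2}\right)^{d/3}, \tag{4}$$

uniformly in $n$, where $\Phi$ is the standard normal distribution function (Theorem 2). Thirdly, for $R=\infty$ we show that the transition persists but occurs at an exponential sample size, which we locate between $1.61^d$ and $3^d$ (Theorem 3). Fourthly, when $\log n$ is proportional to $d\log d$, we find the best risk exponent of the estimate of Wu et al. (2014) over nonrandom cutoffs (Theorem 4).

Section 2 presents the estimates and the first three theorems. The comparison is made in Sect. 3, and all proofs are collected in Sect. 4.

## 2 The proposed method

We approximate the functional by a polynomial in the moments of $\mu$ and estimate that polynomial without bias. This device, and its counterpart of matching moments in lower bounds, come from Lepski et al. (1999) and Cai and Low (2011). The main task here is to choose the polynomial so that the variance is sharp, including its constant.

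### 2.1 The proposed estimates

We work with $\Psi_{\mathbf r}=(4\pi)^{d/2}\psi_{\mathbf r}$ and $\boldsymbol\Psi_{2m}=(4\pi)^{d/2}\boldsymbol\psi_{2m}$, so that $\Psi_{\mathbf 0}=1$ at $f=\gamma$. For complex vectors write $z\cdot z'=\sum z_jz_j'$, without conjugation. Put

$$U(z)=z\cdot z/2,\qquad G(z)=e^{-z\cdot z/4},\qquad D^{\mathbf r}G=h_{\mathbf r}G .$$

Then $h_{\mathbf r}$ is an even polynomial in at most $2m$ coordinates. If $f=\mu*\gamma$, then

$$\Psi_{\mathbf r}=B_{\mathbf r}(\mu,\mu),\qquad B_{\mathbf r}(\mu,\nu)=\iint D^{\mathbf r}G(y-y')\,d\mu(y)\,d\nu(y'). \tag{5}$$

The letter $Z$ denotes a standard normal vector of the appropriate dimension. For an entire function $F$ of exponential type, let $F^\sharp(x)=\mathrm EF(x+iZ)$. On polynomials, this operation replaces each monomial by the Hermite polynomial with the same multi-index. A kernel $F(y,y')$ of this kind, symmetric and real for real arguments, defines the estimate

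$$\hat\Psi[F]=\frac1{n(n-1)}\sum_{i\ne j}F^\sharp(x_i,x_j). \tag{6}$$

Let $R<\infty$, $\rho=R^2/2$, $a=d/2$ and $(a)_j=a(a+1)\cdots(a+j-1)$. Define

$$w_j=\frac{(a)_j}{4^jj!},\quad S_j=\sum_{i=0}^jw_i,\quad n_j=j!\,(a)_j\left(\frac4\rho\right)^{2j},\quad \epsilon_j=\left(\frac{w_j}{n_j}\right)^{1/2}=\frac{(\rho/8)^j}{j!}. \tag{7}$$

Since $n_{j+1}/n_j\ge 8d/\rho^2$, the sequence $n_j$ increases when $d$ is large. Let $J$ be the integer with $n_J\le n<n_{J+1}$.

Put $q(u)=e^{-u/2}$, and let $u_0,\dots,u_J$ be the zeros of the Chebyshev polynomial of degree $J+1$ on $[0,\rho]$. The interpolant of $q$ at $u_0,\dots,u_k$ is $P_k=\sum_{i\le k}p_i$, where

$$p_i(u)=q[u_0,\dots,u_i]\prod_{l<i}(u-u_l)$$

and the bracket is a divided difference. The factorization $G(y-y')=q(U(y))\,q(U(y'))\,e^{y\cdot y'/2}$ suggests the kernel

$$F_{\mathbf r}(y,y')=h_{\mathbf r}(y-y')\sum_{\substack{0\le i,i'\le J,\ l\ge0\\ i+i'+l\le 2J}}p_i(U(y))\,p_{i'}(U(y'))\frac{(y\cdot y'/2)^l}{l!}. \tag{8}$$

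The proposed estimates are $\hat\Psi_{\mathbf r}=\hat\Psi[F_{\mathbf r}]$ and $\hat{\boldsymbol\Psi}_{2m}=(\hat\Psi_{\mathbf r_i})_{i\le d^{2m}}$.

*Remark 1* The numbers in (7) have a simple interpretation. For $m=0$ and $f=\gamma$, the information bound splits over the radial Laguerre polynomials of degrees $j\ge1$, with weights proportional to $w_j$. Once the lower coefficients are fixed, the class leaves the $j$th coefficient a range of order $n_j^{-1/2}$. That coefficient is therefore worth estimating only if $n\ge n_j$. The weights concentrate near $j=d/6$, which explains the power $d/3$ in $n^*$.

### 2.2 Main theoretical results

The order $m\ge0$ is fixed throughout. With infima over all estimates, let

$$\mathcal R_{\mathbf r}=\inf_{T}\sup_{f\in\mathcal N_d(R)}\mathrm E(T-\Psi_{\mathbf r})^2,\qquad \mathcal R_{2m}=\inf_{\mathbf T}\sup_{f\in\mathcal N_d(R)}\mathrm E\|\mathbf T-\boldsymbol\Psi_{2m}\|^2 .$$

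Put $I_d=(4\pi)^dI(\gamma)$ and $\Omega=(4/3)^{d/2}$. The first lemma shows that $I_d$ is asymptotically the largest information bound in each of our classes.

**Lemma 1** *As $d\to\infty$,*

$$I_d\sim(4\pi)^d\sup_{f\in\mathcal N_d(\infty)}I(f)\sim4(d/3)^{2m}\Omega .$$

**Theorem 1** *Fix $0<R<\infty$ and put $\varrho_n=S_J/n+\epsilon_{J+1}^2$. There are positive $c,C,d_0$, depending only on $m$ and $R$, such that for all $d\ge d_0$, $n\ge2$ and $|\mathbf r|=2m$,*

$$c\varrho_n\le\mathcal R_{\mathbf r}\le\sup_{f\in\mathcal N_d(R)}\mathrm E(\hat\Psi_{\mathbf r}-\Psi_{\mathbf r})^2\le C\varrho_n .$$

**Corollary 1** *Fix $0<R<\infty$ and let $d\to\infty$.*

(i) *$\mathcal R_{\mathbf r}\to0$ if and only if $\log n/\log d\to\infty$.*

(ii) *If $\log n/(d\log d)\to\beta\in[0,1/3)$, then, with $0\log0=0$,*

$$\frac2d\log\frac{n\mathcal R_{2m}}{I_d}\to(1+\beta)\log(1+\beta)-\beta\log(4\beta)-\log\frac43<0 .$$

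Thus the information bound can be beaten by an exponential factor even at superexponential sample sizes. The main result describes how this gain disappears.

**Theorem 2** *Fix $0<R<\infty$, and let $n^*$ be as in (4). As $d\to\infty$,*

$$\sup_{n\ge2}\left|\frac{n\mathcal R_{2m}}{I_d}-\Phi\left(\frac{3\log(n/n^*)}{\sqrt{8d}\,\log d}\right)\right|\to0 .$$

*The same holds with $\mathcal R_{2m}$ replaced by the maximum risk of $\hat{\boldsymbol\Psi}_{2m}$ over $\mathcal N_d(R)$.*

*Remark 2* The vector bound $I_d/n$ is asymptotically the minimax risk if and only if $\log(n/n^*)/(\sqrt d\log d)\to\infty$. At $n=\lceil n^*\rceil$ the minimax risk is asymptotically half the bound. There is no conflict with Theorem 3 of Wu et al. (2014), in which $n\to\infty$ with $d$ fixed. The gain is also different from pointwise superefficiency, since it concerns the maximum risk.

### 2.3 The modification for unrestricted means

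When $R=\infty$, a polynomial cannot approximate $G$ uniformly. We use (6) with the kernel $D^{\mathbf r}G_\xi(y-y')$ instead, where

$$G_\xi(z)=\pi^{-1/2}\int_{-\xi}^{\xi}e^{-u^2}C_u(z)\,du,\qquad C_u(z)=\cos(u\sqrt{z\cdot z}). \tag{9}$$

For finite $\xi$ this function is entire of exponential type, and $G_\infty=G$. Truncating such a cosine representation is familiar from finite propagation arguments for the wave equation (Cheeger et al. 1982).

**Theorem 3** *Let $R=\infty$ and $d\to\infty$.*

(i) *If $\limsup n^{1/d}<2e^{1/3}/\sqrt3=1.611\ldots$, then $n\mathcal R_{2m}/I_d\to0$ exponentially fast in $d$.*

(ii) *If $n\ge3^d$, then $n\mathcal R_{2m}/I_d\to1$. The modified estimate with $\xi^2=\frac23\log n$ attains this limit.*

*Remark 3* We do not determine the exact threshold for $R=\infty$. Both proposed estimates use the known component covariance, and (8) also uses $R$. No adaptivity is claimed.

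## 3 Comparison with the frequency-domain estimates

Let $\tilde\phi$ be the sample characteristic function and $[-\mathbf T,\mathbf T]=\prod_j[-T_j,T_j]$. In our normalization, the estimate $\tilde{\boldsymbol\Psi}_{2m}(\mathbf T)$ of Wu et al. (2014) has entries

$$\tilde\Psi_{\mathbf r}(\mathbf T)=(-1)^m\pi^{-d/2}\int_{[-\mathbf T,\mathbf T]}t^{\mathbf r}|\tilde\phi(t)|^2\,dt. \tag{10}$$

**Theorem 4** *Fix $0<R\le\infty$. If $d\to\infty$ and $\log n/(d\log d)\to\beta\in(0,\infty)$, then, with the infimum over nonrandom cutoffs,*

$$\inf_{\mathbf T>\mathbf 0}\ \sup_{f\in\mathcal N_d(R)}\mathrm E\|\tilde{\boldsymbol\Psi}_{2m}(\mathbf T)-\boldsymbol\Psi_{2m}\|^2=\begin{cases}n^{o(1)},&\beta\le1/2,\\ n^{-2+1/\beta+o(1)},&1/2<\beta<1,\\ n^{-1+o(1)},&\beta\ge1.\end{cases}$$

By Theorems 1 and 3, the minimax risk is $n^{-1+o(1)}$ for every $\beta>0$. The estimate (10) reaches this level only when $n\ge d^{(1-o(1))d}$, which for finite $R$ is $(n^*)^{3-o(1)}$. Theorem 4 does not cover cross-validated cutoffs. The lower bounds of Sect. 2 apply to all estimates.

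## 4 Proofs

Positive constants $c,C$ depend only on $m$ and, when it is finite, on $R$. We take $d$ large. A prime on $w_j$, $S_j$ or $n_j$ means that it is computed in a stated dimension $k$ instead of $d$. A multi-index is called *simple* if all its entries are 0 or 1. All but $O(d^{2m-1})$ of the $\mathbf r_i$ are simple.

Since $\sum_jw_jx^j=(1-x/4)^{-d/2}$, the numbers $w_j/\Omega$ give the law of a sum of $d$ i.i.d. variables with mean $1/6$ and variance $2/9$. Put $\Pi(j)=\Phi\{(j-d/6)/\sqrt{2d/9}\}$. For $k=d-O(1)$, the central limit theorem yields

$$\sup_j\left|(3/4)^{k/2}S_j'-\Pi(j)\right|\to0,\qquad \max_jw_j'=o(\Omega). \tag{11}$$

Let $W,W'$ be independent copies of $(Z_1+iZ_2)/\sqrt2$, where $Z_1,Z_2$ are independent standard normal vectors. If $g$ has at most exponential growth, then $g*\gamma$ extends to an entire function, and the isometry of Bargmann (1961) states that

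$$\mathrm E|g(y+Z)|^2=\mathrm E|(g*\gamma)(y+W)|^2 . \tag{12}$$

Indeed, both sides equal $\sum_\alpha|D^\alpha(g*\gamma)(y)|^2/\alpha!$.

In dimension $k$, the variable $U(W)$ has a rotation-invariant law in $\mathbb C$, and $\mathrm E|e^{tU(W)}|^2=(1-t^2)^{-k/2}$ for $0\le t<1$. Comparing coefficients gives

$$\mathrm E\,U(W)^j\,\overline{U(W)}^{\,l}=\delta_{jl}\,j!\,(k/2)_j . \tag{13}$$

*Proof of Lemma 1* Put $g_{\mathbf r}=(4\pi)^{d/2}D^{\mathbf r}\gamma$, so that $g_{\mathbf r}*\gamma=D^{\mathbf r}G$. Completing the square gives

$$v_{\mathbf r}(y):=\mathrm Eg_{\mathbf r}(y+Z)^2=\Omega\,e^{-\|y\|^2/3}\prod_j\mathrm EH_{r_j}(y_j/3+Z_j/\sqrt3)^2,$$

where $H_l$ is the monic Hermite polynomial and $Z_j$ is the $j$th coordinate of $Z$. A factor with $r_j=1$ equals $(1+y_j^2/3)/3$. Hence

$$\sup_yv_{\mathbf r}(y)\le C\Omega\ \text{ for all }\mathbf r,\qquad \sup_yv_{\mathbf r}(y)=v_{\mathbf r}(0)=3^{-2m}\Omega\ \text{ for simple }\mathbf r. \tag{14}$$

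Jensen's inequality gives $(4\pi)^d\mathrm Ef_{\mathbf r}(x_1)^2\le\sup_yv_{\mathbf r}(y)$ on $\mathcal N_d(\infty)$. At $f=\gamma$, the normalized variance is $v_{\mathbf r}(0)-O(1)$. Summing over the entries proves the lemma. □

**Lemma 2** *For a kernel $F$ as in (6), define*

$$b=\sup|F(y,y')-D^{\mathbf r}G(y-y')|,$$

$$V_1=\sup\mathrm E|F(y+W,y')|^2,\qquad V_2=\sup\mathrm E|F(y+W,y'+W')|^2,$$

*with suprema over real $y,y'$ of norm at most $R$. Then, on $\mathcal N_d(R)$,*

$$\mathrm E(\hat\Psi[F]-\Psi_{\mathbf r})^2\le b^2+4V_1/n+4V_2/n^2 .$$

*Proof* The mean value property gives $F^\sharp*\gamma=F$. The mean of (6) is therefore $\iint F\,d\mu\,d\mu$, and its bias is at most $b$.

By Hoeffding (1948), the variance is at most $4\zeta_1/n+4\zeta_2/n^2$. Here $\zeta_2$ is the second moment of $F^\sharp(x_1,x_2)$, and $\zeta_1$ is that of

$$\mathrm E\{F^\sharp(x_1,x_2)\mid x_1\}=\int F(\cdot,y')^\sharp(x_1)\,d\mu(y').$$

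Conditioning on the component means and using Jensen's inequality and (12), we get $\zeta_1\le V_1$ and $\zeta_2\le V_2$. □

**Lemma 3** *For the kernel (8),*

$$b\le C\epsilon_{J+1},\qquad V_1\le CS_J,\qquad V_2\le Cnw_J .$$

*For simple $\mathbf r$, moreover, $V_1\le3^{-2m}\Omega\{\Pi(J)+o(1)\}$ as $d\to\infty$, uniformly in $n$.*

*Proof* An $i$th divided difference of $q$ on $[0,\rho]$ equals $(-1/2)^ie^{-x/2}/i!$ for some $x\in[0,\rho]$. Thus $|p_i(u)|\le\{(|u|+\rho)/2\}^i/i!$ for $u\in\mathbb C$. More generally, let $P$ be the interpolant of $q$ at any $l+1$ points of $[0,\rho]$. Newton's formula and the Hermite–Genocchi form of its remainder give

$$|P(u)|\le e^{(|u|+\rho)/2},\qquad |P(u)-q(u)|\le e^{|u|/2}\frac{\{(|u|+\rho)/2\}^{l+1}}{(l+1)!}. \tag{15}$$

*The bias.* Since the nodes are Chebyshev zeros,

$$\sup_{[0,\rho]}|P_J-q|\le\frac{2^{-J-1}}{(J+1)!}\,2(\rho/4)^{J+1}=2\epsilon_{J+1}.$$

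Without the restriction $i+i'+l\le2J$, the error of (8) would therefore be at most $C\epsilon_{J+1}$. The terms removed by this restriction total at most $C\sum_{s>2J}(3\rho)^s/s!$. This too is at most $C\epsilon_{J+1}$, because $(2J+1)!\ge J!\,(J+1)!$.

*The term $V_1$.* Fix $y,y'$. Let $L$ be a subspace of dimension $2m+2$ that contains $y$, $y'$ and the coordinate axes with $r_j>0$, and put $k=d-2m-2$. Write $y+W=\zeta+W^\perp$ with $\zeta\in L+iL$, and let $V=U(W^\perp)$. Then $V$ is independent of $\zeta$, and $U(y+W)=U(\zeta)+V$.

Put $P_{s,j}=(-2)^jP_s^{(j)}$. This polynomial vanishes for $j>s$. For $j\le s$, Rolle's theorem shows that it is the interpolant of $q$ at some $s-j+1$ points of $[0,\rho]$. Summing (8) first over $i$ and then expanding in $V$, we obtain

$$F_{\mathbf r}(y+W,y')=\sum_{j\le J}\frac{(-V/2)^j}{j!}A_j,$$

where, with $s(i',l)=\min(J,2J-i'-l)$,

$$A_j=h_{\mathbf r}(\zeta-y')\sum_{i'\le J,\ i'+l\le2J}p_{i'}(U(y'))\frac{(\zeta\cdot y'/2)^l}{l!}P_{s(i',l),j}(U(\zeta)).$$

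By (13),

$$\mathrm E|F_{\mathbf r}(y+W,y')|^2=\sum_{j\le J}w_j'\,\mathrm E|A_j|^2. \tag{16}$$

The first bound in (15) gives

$$|A_j|^2\le C(1+\|\zeta\|)^{4m}\exp(R\|\zeta\|+\|\zeta\|^2/2).$$

The vector $\zeta$ has fixed dimension and density proportional to $e^{-\|\zeta-y\|^2}$, so the right side is uniformly integrable. Since $w_j'\le w_j$, we get $V_1\le CS_J$.

Now let $J-j\to\infty$. On bounded sets of $(\zeta,y')$, the terms of $A_j$ with $i'+l>J$ have a sum tending uniformly to zero. In the other terms $s(i',l)=J$. Hence (15) gives $A_j\to D^{\mathbf r}G(\zeta-y')$ uniformly on bounded sets, at a rate independent of $d$. For simple $\mathbf r$, (12) and (14) applied within $L$ give

$$\mathrm E|D^{\mathbf r}G(\zeta-y')|^2\le3^{-2m}(4/3)^{m+1}.$$

So for each $\eta>0$ there is a $C_\eta$ such that (16) is at most

$$\{3^{-2m}(4/3)^{m+1}+\eta\}S_J'+C_\eta\max_jw_j'.$$

The last assertion of the lemma follows from (11).

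*The term $V_2$.* The case $J=0$ is immediate, so let $J\ge1$. Put $z=y+W$, $z'=y'+W'$ and

$$X=|U(z)|+|U(z')|+|z\cdot z'|+2\rho .$$

Then $|F_{\mathbf r}(z,z')|\le|h_{\mathbf r}(z-z')|\sum_{s\le2J}X^s/s!$. By (13) and the identity

$$W\cdot W'=U\{(W+W')/\sqrt2\}-U\{(W-W')/\sqrt2\},$$

we have $(\mathrm EX^p)^{1/p}\le C\sqrt{p(d+p)}$ for even $p\ge2$. By the Cauchy–Schwarz inequality, the term with index $s\ge1$ has $L^2$ norm at most $\{C(1+d/s)\}^{s/2}$. As $(1+d/s)^s$ increases in $s$,

$$V_2\le\{C(d+J)/J\}^{2J}.$$

On the other hand, $(a)_J\ge\max(a^J,J!)$, so

$$nw_J\ge n_Jw_J=\{(2/\rho)^J(a)_J\}^2\ge\{c(d+J)\}^{2J}.$$

Thus $V_2/(nw_J)\le(C/J)^{2J}$, which is bounded. □

We turn to lower bounds. For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation and $\ell_\nu=(\nu*\gamma)/\gamma$. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\gamma)$, put

$$\chi(\nu)^2=\langle\ell_\nu,\ell_\nu\rangle,\qquad \Delta(\nu)=\int G\,d\nu=\langle g_{\mathbf 0},\ell_\nu\rangle .$$

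**Lemma 4** *Let $a\ge\max(1,\rho)$ and $K\ge1$. There is a signed measure $\nu$ of total mass one on $\{\|y\|\le R\}$ such that*

$$\|\nu\|^2\le Cw_Kn_K,\qquad \Delta(\nu)\ge e^{-\rho/2}S_K,$$

$$0\le\chi(\nu)^2-S_K\le C\max_{j\le K}w_j,\qquad |\Delta(\nu)-S_K|\le C\max_jw_j .$$

*Here $C$ depends only on an upper bound for $R$.*

*Proof* Let $\mathcal I$ denote interpolation at the $K+1$ Chebyshev zeros in $[0,\rho]$, and let $\Gamma$ be a gamma variable with shape $a$ and scale one. Define a rotation-invariant signed measure, carried by $K+1$ spheres, by

$$\int\varphi(U(y))\,d\nu(y)=\mathrm E\,(\mathcal I\varphi)(-\Gamma/2).$$

Since $\binom il(a)_{i-l}\le(a)_i/l!$,

$$\mathrm E(\Gamma/2+\rho)^i\le e^{2\rho}2^{-i}(a)_i. \tag{17}$$

If $|\varphi|\le1$, discrete orthogonality bounds each Chebyshev coefficient of $\mathcal I\varphi$ by 2. At a point $-x\le0$, the $i$th Chebyshev polynomial on $[0,\rho]$ has modulus at most $(4/\rho)^i(x+\rho)^i$. Therefore

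$$\|\nu\|\le2e^{2\rho}\sum_{i\le K}(2/\rho)^i(a)_i\le4e^{2\rho}(w_Kn_K)^{1/2}.$$

At $-x\le0$, the $i$th Newton term of $\mathcal Iq$ is at least $e^{-\rho/2}(x/2)^i/i!$. Taking expectations gives $\Delta(\nu)\ge e^{-\rho/2}S_K$.

Next put $c_j=\{j!(a)_j\}^{-1/2}\int U^j\,d\nu$. We have $\chi(\nu)^2=\iint e^{y\cdot y'}\,d\nu\,d\nu$. The inner product of two independent uniform unit vectors has $2j$th moment $(1/2)_j/(a)_j$. Expanding the exponentials, we find

$$\chi(\nu)^2=\sum_jc_j^2,\qquad \Delta(\nu)=\sum_j(-1)^jw_j^{1/2}c_j. \tag{18}$$

For $j\le K$ the interpolation of $u^j$ is exact, so $c_j=(-1)^jw_j^{1/2}$. For $j>K$, the $i$th divided difference of $u^j$ has modulus at most $\binom ji\rho^{j-i}$. Newton's formula, (17) and the inequality $(a)_j/(a)_i\ge j!/i!$ then give

$$|c_j|\le e^{2\rho}\sum_{i\le K}w_i^{1/2}\frac{\rho^{j-i}}{(j-i)!}.$$

At most $l$ pairs with $i\le K<j$ satisfy $j-i=l$. Hence

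$$\sum_{j>K}|c_j|\le\rho e^{3\rho}\max_{i\le K}w_i^{1/2}.$$

The two remaining assertions follow from (18). □

*Proof of Theorem 1* Lemmas 2 and 3 give the upper bound.

For the lower bound, split the coordinates into a first block of size $2m+1$, containing all $j$ with $r_j>0$, and a second block of size $k=d-2m-1$. For $K\ge1$, take $\nu$ from Lemma 4 on the second block and put $\sigma=\delta_0\otimes(\nu-\delta_0)$. Since $S_K'\ge k/8$ is large,

$$\Delta(\sigma)\ge cS_K',\qquad \chi(\sigma)^2=\chi(\nu)^2-1\le CS_K',\qquad \|\sigma\|^2\le CS_K'n_K .$$

Let $t^{-2}=\max\{\|\sigma\|^2,n\chi(\sigma)^2\}$ and $\lambda=|\sigma|/\|\sigma\|$. For $x$ in the first block with $\|x\|\le R$, consider the probability measures

$$\mu_\pm=(\delta_0+\delta_x+\lambda\pm t\sigma)/3 .$$

By (5), their values of $\Psi_{\mathbf r}$ differ by

$$\tfrac49t\{B_{\mathbf r}(\delta_0+\lambda,\sigma)+D^{\mathbf r}G(x)\Delta(\sigma)\}.$$

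The first term in braces does not depend on $x$. The function $D^{\mathbf r}G$ is analytic and nonconstant on the first block, whose dimension is fixed. Some choice of $x$ therefore makes the difference at least $ctS_K'$ in modulus.

Because $\mu_-*\gamma\ge\gamma/3$, the chi-squared divergence between the two densities is at most $\frac43t^2\chi(\sigma)^2\le4/(3n)$. The divergence between the two sample laws is thus bounded. In that case the minimax risk is at least a constant times the squared difference of the functional values (Tsybakov 2009, Theorem 2.2). Consequently

$$\mathcal R_{\mathbf r}\ge cS_K'/\max(n,n_K).$$

For $j\le d$ we have $w_j'/w_j\ge(1-C/d)^d\ge c$. Also $S_d\ge5\Omega/6$ by Markov's inequality. It follows that $S_K'\ge cS_K$ for all $K$.

Taking $K=J+1$ gives $\mathcal R_{\mathbf r}\ge c\epsilon_{J+1}^2$. If $J\ge1$, taking $K=J$ gives $\mathcal R_{\mathbf r}\ge cS_J/n$. If $J=0$, then $S_0/n\le C\epsilon_1^2$, and the first bound suffices. □

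*Proof of Corollary 1* For fixed $j$, both $n_j$ and $w_j$ are of order $d^j$. Thus $J\to\infty$ exactly when $\log n/\log d\to\infty$. Assertion (i) follows by dominated convergence from

$$\epsilon_{J+1}^2\le\varrho_n\le\sum_j\min(w_j/n,\epsilon_j^2).$$

Under (ii), Stirling's formula gives $J/a\to\beta$. We have $S_J\le n\varrho_n\le S_{J+1}$, and $w_j$ increases for $j\le(a-4)/3$. Hence

$$a^{-1}\log(n\varrho_n)=a^{-1}\log w_J+o(1)\to(1+\beta)\log(1+\beta)-\beta\log(4\beta).$$

This limit increases strictly to $\log(4/3)$ as $\beta\uparrow1/3$. Finally, $c\varrho_n\le\mathcal R_{2m}\le Cd^{2m}\varrho_n$, and Lemma 1 completes the proof. □

**Lemma 5** *Fix $0<R\le\infty$, put $k=d-2m$, and let $d\to\infty$ with $n=n(d)$. Suppose there are signed measures $\sigma$ on $\mathbb R^k$, of total mass zero and carried by $\{\|y\|^2\le R^2(1-1/d)\}$, such that*

(a) *$(3/4)^{k/2}\Delta(\sigma)^2/\chi(\sigma)^2\to\theta>0$;*

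(b) *$n\chi(\sigma)^2/\|\sigma\|^2$ grows faster than every power of $d$.*

*Then $\liminf n\mathcal R_{2m}/I_d\ge\theta$.*

*Proof* Fix a small $\eta>0$, and let $g$ be the function $g_{(1,\dots,1)}$ in dimension $2m$. Choose a polynomial $p$ of unit norm in $L^2(\gamma)$ with $\langle p,g\rangle>(1-\eta)\langle g,g\rangle^{1/2}$.

The Hermite polynomials are the derivatives at $y=0$ of the smooth $L^2(\gamma)$-valued map $y\mapsto\ell_{\delta_y}$. Replace these derivatives by difference quotients with step $1/d$. This gives signed measures $\alpha$ on $\mathbb R^{2m}$ with $\ell_\alpha\to p$, total variation $d^{O(1)}$ and support radius $O(1/d)$. When $m=0$, the factor $\alpha$ is omitted.

For each of the $M=\binom d{2m}$ simple $\mathbf r$, form the product of $\alpha$ on the coordinates with $r_j=1$ and $\sigma$ on the others. Normalize it to total variation one and call it $\sigma_{\mathbf r}$. For large $d$, it is carried by the ball of radius $R$. The number $\chi=\chi(\sigma_{\mathbf r})$ does not depend on $\mathbf r$, and (b) gives $n\chi^2/M^2\to\infty$.

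Put $v=3^{-2m}\Omega$. Since $B_{\mathbf r}(\delta_y,\sigma_{\mathbf r})=\langle g_{\mathbf r}(\cdot-y),\ell_{\sigma_{\mathbf r}}\rangle$, (14) gives

$$|B_{\mathbf r}(\delta_y,\sigma_{\mathbf r})|\le v^{1/2}\chi\quad\text{for all }y .$$

At $y=0$ the inner product factorizes. By (a), after a change of sign if necessary,

$$B_{\mathbf r}(\delta_0,\sigma_{\mathbf r})\ge\{(1-\eta)\theta^{1/2}+o(1)\}v^{1/2}\chi .$$

Consider the probability measures

$$\mu_t=(1-\eta)\delta_0+\sum_{\mathbf r}\left(\frac\eta M|\sigma_{\mathbf r}|+t_{\mathbf r}\sigma_{\mathbf r}\right),\qquad |t_{\mathbf r}|\le\eta/M .$$

Since $\mu_t*\gamma\ge(1-\eta)\gamma$, the Fisher information for $t_{\mathbf r}$ in one observation is at most $\chi^2/(1-\eta)$. Moreover, uniformly in $t$,

$$\partial\Psi_{\mathbf r}/\partial t_{\mathbf r}=2B_{\mathbf r}(\mu_t,\sigma_{\mathbf r})\ge2\{(1-\eta)^2\theta^{1/2}-\eta+o(1)\}v^{1/2}\chi .$$

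Give the $t_{\mathbf r}$ independent priors with density proportional to $\cos^2\{\pi Mt_{\mathbf r}/(2\eta)\}$. Each prior vanishes at the endpoints and has Fisher information $\pi^2M^2/\eta^2$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the squared mean derivative of the target, divided by the sum of the mean sample information and the prior information. Apply it to $t_{\mathbf r}$, conditionally on the other parameters. Every simple entry then has Bayes risk at least

$$\frac{4\{(1-\eta)^2\theta^{1/2}-\eta+o(1)\}^2v\chi^2}{n\chi^2/(1-\eta)+\pi^2M^2/\eta^2}.$$

Sum over the $d^{2m}\{1+o(1)\}$ simple entries, use Lemma 1, and let $\eta\downarrow0$. □

*Proof of Theorem 2* By Lemma 3 and (11), uniformly in $n$,

$$nb^2\le Cw_{J+1}=o(\Omega),\qquad V_2/n\le Cw_J=o(\Omega).$$

By Lemmas 2 and 3, $n$ times the maximum risk of a simple entry is at most $4\cdot3^{-2m}\Omega\{\Pi(J)+o(1)\}$. For any other entry it is at most $C\Omega$. The maximum risk of $\hat{\boldsymbol\Psi}_{2m}$ is therefore at most $\{\Pi(J)+o(1)\}I_d/n$.

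For the matching lower bound, it suffices to treat sequences $n=n(d)$ along which $\Pi(J)\to\theta>0$. Let $K=\min(J,d)-\lceil\log d\rceil$, so that $\Pi(K)\to\theta$. Apply Lemma 4 in dimension $k=d-2m$ with $\rho(1-1/d)$ in place of $\rho$, and put $\sigma=\nu-\delta_0$.

By (11), both $\Delta(\sigma)$ and $\chi(\sigma)^2$ equal $\{\theta+o(1)\}(4/3)^{k/2}$. This is condition (a) of Lemma 5. As $K\le d$, the change of radius multiplies $n_K$ by a bounded factor. Hence

$$n\chi(\sigma)^2/\|\sigma\|^2\ge cn/n_K\ge c(8d/\rho^2)^{\log d},$$

which is condition (b). We conclude that $n\mathcal R_{2m}/I_d=\Pi(J)+o(1)$ uniformly in $n$.

It remains to express $\Pi(J)$ in terms of $n$. Stirling's formula gives $\log n_{\lfloor d/6\rfloor}=\log n^*+O(\log d)$. Also $\log(n_{j+1}/n_j)=2\log d+O(1)$ for $d/12\le j\le d$. Whenever $J-d/6=O(\sqrt d)$, it follows that

$$\frac{3\log(n/n^*)}{\sqrt{8d}\,\log d}=\frac{J-d/6}{\sqrt{2d/9}}+o(1).$$

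Both fractions are nondecreasing in $n$, so their images under $\Phi$ differ by $o(1)$ uniformly in $n$. □

**Lemma 6** *For real $u$, $y\in\mathbb R^d$, $s\in\{1,2\}$ and $0<t<1$, we have $|D^{\mathbf r}C_u(y)|\le C(1+|u|)^{2m}$ and*

$$\mathrm E|D^{\mathbf r}C_u(y+\sqrt s\,W)|^2\le Cd\,(1+|u|)^{4m}e^{su^2/t}(1-t^2)^{-d/2-1}.$$

*Proof* Choose $L$ and $k$ as in the proof of Lemma 3, with $y\in L$, and write $z=\zeta+z^\perp$. The function $2(\operatorname{Im}\sqrt x)^2=|x|-\operatorname{Re}x$ is subadditive on $\mathbb C$. Hence

$$(\operatorname{Im}\sqrt{z\cdot z})^2\le\omega(z)^2:=\|\operatorname{Im}\zeta\|^2+2|U(z^\perp)| .$$

The function $\omega$ is 1-Lipschitz in $\zeta$. Cauchy's estimate with radius $1/(1+|u|)$ in the differentiated coordinates gives

$$|D^{\mathbf r}C_u(z)|\le C(1+|u|)^{2m}e^{|u|\omega(z)}.$$

Since $\omega(y)=0$, the first assertion follows.

For the second, note that $2|u|\,\omega(y+\sqrt sW)\le su^2/t+t\omega(W)^2$. The component of $W$ in $L+iL$ contributes the factor $(1-t)^{-m-1}\le C(1-t^2)^{-m-1}$ to $\mathrm Ee^{t\omega(W)^2}$. By (13) and $4^j\le(2j+1)\binom{2j}j$, the other component contributes at most

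$$2\,\mathrm E\cosh\{2t|U(W^\perp)|\}\le2\sum_j(2j+1)\frac{(k/2)_j}{j!}t^{2j}\le2(k+1)(1-t^2)^{-k/2-1}.$$

Multiplying the two factors completes the proof. □

*Proof of Theorem 3* For the kernel $D^{\mathbf r}G_\xi(y-y')$, Lemma 6 and Minkowski's inequality give

$$b\le C(1+\xi)^{2m}e^{-\xi^2},\qquad V_s\le Cd(1+\xi)^{4m+2}e^{(s/t-2)\xi^2}(1-t^2)^{-d/2-1}, \tag{19}$$

whenever $s\in\{1,2\}$, $0<t\le s/2$ and $t<1$.

(i) Put $\lambda_0=\frac12\log\frac43$. By passing to a subsequence, assume that $d^{-1}\log n\to\lambda<\lambda_0+1/3$. If $\lambda=0$, the zero estimate suffices, since its risk is at most $Cd^{2m}$. Otherwise take $\xi^2=\kappa d$, where

$$\max(0,\lambda-\lambda_0)<2\kappa<\min(\lambda,1/3).$$

Then $nb^2/\Omega$ is exponentially small. So is $V_2/(n\Omega)$, by (19) with $t=1/2$.

The exponential rate in the bound for $V_1$ is $(1/t-2)\kappa-\frac12\log(1-t^2)$. At $t=1/2$ it equals $\lambda_0$ and has derivative $2/3-4\kappa>0$. A slightly smaller $t$ thus makes $V_1/\Omega$ exponentially small. Lemmas 1 and 2 give (i).

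(ii) Take $\xi^2=\frac23\log n$ and $t=2/3$. By (19) and Lemma 6, each of the quantities

$$nb^2,\qquad V_2/n,\qquad \sup_y\mathrm E|D^{\mathbf r}(G-G_\xi)(y+W)|^2$$

is at most $Cd(\log n)^{2m+1}n^{-1/3}(9/5)^{d/2}$. This tends to zero for $n\ge3^d$. By (12), $V_1^{1/2}\le\sup_yv_{\mathbf r}(y)^{1/2}+o(1)$. Lemma 2 and (14) now bound the maximum risk by $\{1+o(1)\}I_d/n$.

For the lower bound we verify the conditions of Lemma 5 with $\theta=1$. Work in dimension $k=d-2m$ and put $a'=k/2$. For complex $|\tau|<1$, let

$$e_\tau(x)=(1+\tau)^{-a'}\exp\left\{\frac{\tau\|x\|^2}{2(1+\tau)}\right\}.$$

This is an analytic $L^2(\gamma)$-valued function of $\tau$, with

$$\langle e_\tau,e_{\tau'}\rangle=(1-\tau\bar\tau')^{-a'},\qquad e_{-1/2}=g_{\mathbf 0}.$$

If $\operatorname{Re}\tau>0$, then $e_\tau=\ell_{\nu_\tau}$, where the complex measure $\nu_\tau$ has density $(2\pi\tau)^{-a'}e^{-\|y\|^2/(2\tau)}$. Its total variation is $(|\tau|/\operatorname{Re}\tau)^{a'}$.

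We use the classical Möbius invariance of this Bergman-type kernel. Put

$$\tau(z)=\frac{1+4z}{4+z},\qquad \varphi(z)=\left(\frac{\sqrt{15}}{4+z}\right)^{a'}e_{\tau(z)}=\sum_j\varphi_jz^j .$$

Direct calculation gives $\langle\varphi(z),\varphi(z')\rangle=(1-z\bar z')^{-a'}$. The real functions $\varphi_j$ are therefore orthogonal, with squared norms $(a')_j/j!$.

Since $\tau(-2/3)=-1/2$, the function $\varphi(-2/3)$ is a multiple of $g_{\mathbf 0}$. Its squared norm is $(9/5)^{a'}$, divided among the terms according to a negative binomial law with mean $0.8a'$ and variance $O(a')$. Let $K=\lfloor0.802a'\rfloor$. Then

$$\varphi^*=\sum_{j\le K}(-2/3)^j\varphi_j$$

approximates $\varphi(-2/3)$ in $L^2(\gamma)$ with relative error $o(1)$.

The map $\tau$ sends the circle $|z|=1/6$ onto the circle with diameter $[2/23,2/5]$, on which $|\tau|/\operatorname{Re}\tau\le14/\sqrt{115}$. Apply Cauchy's formula on $|z|=1/6$ and take real parts. This represents $\varphi^*$ as $\ell_\nu$ for a signed measure $\nu$ with

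$$\|\nu\|\le\sum_{j\le K}4^j\left(\frac{6\sqrt{15}}{23}\cdot\frac{14}{\sqrt{115}}\right)^{a'}\le2\cdot4^K(1.32)^{a'}.$$

Put $\sigma=\nu-\nu(\mathbb R^k)\delta_0$, so that $\|\sigma\|\le2\|\nu\|$ and $\ell_\sigma=\varphi^*-\langle\varphi^*,1\rangle$. The subtracted constant is $o(\chi(\nu))$, because $\langle g_{\mathbf 0},1\rangle=1$ while $\langle g_{\mathbf 0},g_{\mathbf 0}\rangle=(4/3)^{k/2}$. Thus (a) holds with $\theta=1$. Finally,

$$\|\sigma\|^2/\chi(\sigma)^2\le C\{16^{0.802}(1.32)^2(5/9)\}^{a'}\le C(8.95)^{a'},$$

whereas $n\ge9^{a'}$. Condition (b) holds as well. □

*Proof of Theorem 4* Under the assumptions, $C^d=n^{o(1)}$ and $(\log n)^{d/2}=n^{1/(2\beta)+o(1)}$. The characteristic function $\phi_f$ of any density in the class satisfies $|\phi_f(t)|\le e^{-\|t\|^2/2}$.

For the upper bound take $T_j=2\sqrt{\log n}$. Expand $|\tilde\phi|^2$ about $\phi_f$ and use $\mathrm E|\tilde\phi-\phi_f|^4\le Cn^{-2}$. By Minkowski's inequality, the quadratic term of (10) has $L^2$ norm at most $C^d(\log n)^{d/2+m}/n$, and the linear term has $L^2$ norm at most $C^dn^{-1/2}$. The omitted tail is at most $C^dn^{-2}$. This gives the upper bound for $\beta>1/2$. For $\beta\le1/2$, letting $\mathbf T\to\mathbf 0$ gives the bound $Cd^{2m}=n^{o(1)}$.

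For the lower bound we may take $R<\infty$. Theorem 1 shows that the maximum risk is at least $c/n$. Let $\mathbf r=(2m,0,\dots,0)$, and let $b_*$ be the maximum absolute bias of $\tilde\Psi_{\mathbf r}(\mathbf T)$ over the class. The maximum risk is at least $b_*^2$.

Since $\mathrm E|\tilde\phi|^2=(1-n^{-1})|\phi_f|^2+n^{-1}$, the bias at $f$ is $(-1)^m\{A-Q(f)\}+O(1/n)$, where

$$A=\frac{\pi^{-d/2}}n\int_{[-\mathbf T,\mathbf T]}t^{\mathbf r}\,dt,\qquad Q(f)=\pi^{-d/2}\int_{[-\mathbf T,\mathbf T]^c}t^{\mathbf r}|\phi_f(t)|^2\,dt .$$

Put $Q_j=\pi^{-d/2}\int_{|t_j|>T_j}t^{\mathbf r}e^{-\|t\|^2}\,dt$. Choose $l\notin\{1,j\}$, and let $f$ have two equally weighted components, with means $\pm R$ on the $l$th axis. Then $|\phi_f(t)|^2=e^{-\|t\|^2}\cos^2(Rt_l)$, so that $Q(\gamma)-Q(f)\ge cQ_j$. The term $A$ is the same for both densities. Hence

$$Q_j\le C(b_*+1/n)\ \text{ for all }j,\qquad A\le\sum_jQ_j+b_*+C/n\le Cd(b_*+1/n). \tag{20}$$

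Suppose that $b_*\le n^{-\delta}$ along a subsequence, for some $0<\delta\le1$. Since $Q_j\ge ce^{-(T_j+2)^2}$, the first part of (20) forces $T_j^2\ge\frac\delta2\log n$ for all $j$, eventually. Then $A\ge n^{-1+1/(2\beta)+o(1)}$, and the second part of (20) gives $\delta\le1-1/(2\beta)$. Therefore

$$b_*^2\ge n^{-\max(0,\,2-1/\beta)+o(1)}$$

for every sequence of cutoffs. Together with the bound $c/n$, this proves the theorem. □
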